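# Restricted Quasi-Newton Updates of Nearly Minimum Norm for Both the Matrix and Its Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schnabel showed that the restricted DFP update makes the least change to a Hessian approximation, and the restricted BFGS update the least change to its inverse, in the Frobenius norm weighted by the updated matrix. We determine how nearly one positive definite update can have both properties when the updating subspace has dimension at least two. With the update itself as weight, the best factor that can be guaranteed for both changes is $2/\sqrt3$ in the Frobenius norm, $\sqrt2$ in the spectral norm, and $1$ in the trace norm. These constants are the same for any number $k<n$ of quasi-Newton equations having a positive definite solution. For one restricted update we find the best factor in every unitarily invariant norm, even when the weight may be any matrix that obeys the update conditions and lies within a given factor of the update. Davidon's optimally conditioned update attains all of these bounds at once. For the Frobenius norm weighted by the update, we also find the exact trade-off between the two changes.

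## 1. Introduction

A quasi-Newton update replaces a symmetric positive definite $n\times n$ matrix $B$ by a symmetric matrix $\bar B$ with $\bar Bs=y$, where $s$ is a step and $y$ is the resulting change in gradient. A *restricted* update must also agree with $B$ on a given $m$ dimensional subspace $Z$. The ordinary case is $Z=\{0\}$.

Assume that $d=y-Bs$ is nonzero and orthogonal to $Z$. Let $\hat s$ be the projection of $s$ orthogonal to $Z$ in the metric $B$, and set

$$\hat y=B\hat s+d,\qquad a=\langle\hat y,B^{-1}\hat y\rangle,\qquad b=\langle\hat y,\hat s\rangle,\qquad c=\langle\hat s,B\hat s\rangle .$$

Positive definite restricted updates exist exactly when $b>0$. Davidon (1975) chose his from the class

$$B(\phi)=B+\frac{d\hat y^T+\hat yd^T}{b}-\frac{\langle d,\hat s\rangle\,\hat y\hat y^T}{b^2}-\phi c\Big(\frac{\hat y}{b}-\frac{B\hat s}{c}\Big)\Big(\frac{\hat y}{b}-\frac{B\hat s}{c}\Big)^T. \tag{1.1}$$

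His *optimally conditioned* update $B_{oc}$, designed to minimize the ratio of the extreme eigenvalues of $B^{-1}\bar B$, is given by

$$\phi=\frac{a(c-b)}{ac-b^2}\quad\text{if } b\le\frac{2ac}{a+c},\qquad\qquad \phi=\frac{c}{c-b}\quad\text{otherwise}. \tag{1.2}$$

Schnabel (1978) extended the minimum norm theory of Greenstadt (1970), Goldfarb (1970), and Dennis and Moré (1977) to restricted updates. In Frobenius norms weighted by the updated matrix, he proved that the restricted DFP update $B(0)$ changes $B$ least and that the restricted BFGS update $B(1)$ changes $B^{-1}$ least. He took this as support for these updates and their convex combinations, in preference to (1.2).

Each of his two results controls only one of the two changes. It is therefore natural to ask how nearly one update can satisfy both. We answer this with matching upper and lower bounds. In Schnabel's norms, no update can guarantee that both changes are within a factor smaller than $2/\sqrt3\approx1.155$ of their minima, and no fixed $\phi\in[0,1]$ guarantees any finite factor. The update (1.2) attains $2/\sqrt3$. It also attains the best possible factor in every other unitarily invariant norm, and in the trace norm it minimizes both changes exactly.

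Later work has carried the one-sided Frobenius theory to general affine constraints (Dennis and Schnabel (1979)) and to several quasi-Newton equations (Schnabel (1983), Gower and Gondzio (2014)). Ji (2025) gives error estimates for projected updates. Fletcher (1991) and Dennis and Wolkowicz (1993) characterize particular updates by other functions of the eigenvalues of $B^{-1}\bar B$. The closest earlier ideas are the self-dual update of Hoshino (1972), which reappears in Theorem 3.6, and the efficient region of Wolkowicz and Zhao (1995), who treat those eigenvalues as competing objectives. To our knowledge, no uniform two-sided factor, and no lower bound for one, has been given before.

Section 2 defines the factors and reduces them to a convenient form. Section 3 proves the bounds, first for one restricted update and then for several equations. Section 4 discusses what they imply for the choice of update.

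## 2. Mathematical Background

Inequalities between symmetric matrices refer to the positive semidefinite order.

*Definition 2.1.* A matrix norm $N$ is *unitarily invariant* if it depends only on the singular values. Examples are the Frobenius norm $\|\cdot\|_{Fr}$, the spectral norm $\|\cdot\|_2$, and the trace norm $\|\cdot\|_{tr}$, which is the sum of the singular values. We apply $N$ to smaller matrices by padding them with zeros.

We use three standard facts (Bhatia (1997), Chapters III and IV). First, $N$ is nondecreasing in each singular value. Second, compressing a matrix to a subspace increases no singular value. Third, if two $2\times2$ matrices satisfy $\|X\|\le\|X'\|$ in both the spectral and trace norms, then $N(X)\le N(X')$. The last is a case of Ky Fan's dominance theorem.

Write $[p,q,r]$ for $\begin{pmatrix}p&q\\ q&r\end{pmatrix}$. With $\Delta=((p-r)^2+4q^2)^{1/2}$,

$$\|[p,q,r]\|_2=\tfrac12(|p+r|+\Delta),\qquad \|[p,q,r]\|_{tr}=\max(|p+r|,\Delta). \tag{2.1}$$

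Hence $N[p,q,r]$ is nondecreasing in $|p+r|$ and in $\Delta$. Define

$$\nu(p,q)=\min_r N[p,q,r],\qquad\qquad h(p,\omega)=\frac{N[p/\omega,\,1,\,p\omega]}{\nu(p/\omega,1)}\quad(p\ge0,\ \omega>0).$$

The function $\nu$ is convex and is even in each argument. It is therefore nondecreasing in $|p|$.

**LEMMA 2.2.** (a) *The least value of $N$ on symmetric matrices with first column $(p,u^T)^T$ is $\nu(p,\|u\|_2)$.*

(b) *If $\omega\ge\sigma\ge1$, $p\ge0$ and $r\ge p\omega$, then*

$$\frac{N[p/\omega,1,r]}{\nu(p/\omega,1)}\ \ge\ h(p,\omega)\ \ge\ h(p,\sigma)\ \ge\ h(p,1/\sigma).$$

(c) *If $0<\omega\le1$, then $h(1,\omega)\le h(1,1)$.*

*Proof.* (a) Compress to a plane containing the first coordinate vector and $(0,u^T)^T$. This preserves the first column and does not increase $N$.

(b) For $r\ge p\omega$, both the trace and $\Delta$ of $[p/\omega,1,r]$ are nonnegative and nondecreasing in $r$. For $r=p\omega$, both are nondecreasing in $\omega\ge1$ and are unchanged when $\omega$ is replaced by $1/\omega$. The denominator is nonincreasing in $\omega>0$.

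(c) Scale the rank-one matrix $[1/\omega,1,\omega]$ to $[p,q,1-p]$, where $p=(1+\omega^2)^{-1}\in[\frac12,1)$ and $q^2=p(1-p)$. Its norm is $N[1,0,0]$ for every $\omega$. So it suffices to show that $\nu(p,q)\ge\nu(\frac12,\frac12)$.

Any matrix $[p,q,r]$ has eigenvalues $x>p$ and $-z<p$ with $(x-p)(z+p)=q^2$. Equivalently,

$$z=\frac{p(1-x)}{x-p}.$$

If $x\ge1$, then $N[p,q,r]\ge N[1,0,0]=N[\frac12,\frac12,\frac12]\ge\nu(\frac12,\frac12)$. If $x<1$, put $z'=\frac12(1-x)/(x-\frac12)$, so that $0<z'\le z$. The matrix $[\frac12,\frac12,x-z'-\frac12]$ has eigenvalues $x$ and $-z'$, and so has norm at most $N[p,q,r]$. ∎

*Definition 2.3.* A *problem with $k$ equations*, $1\le k<n$, consists of a symmetric positive definite $B$ and $n\times k$ matrices $S,Y$ such that $S^TY$ is symmetric positive definite and $BS\ne Y$. Let

$$\mathcal F=\{\bar B=\bar B^T\mid \bar BS=Y\},\qquad \mathcal F^*=\{\bar H=\bar H^T\mid \bar HY=S\}.$$

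A *restricted problem* is the situation of Section 1 with $b>0$ and $m\le n-2$. It is the case $k=m+1$, $S=(z_1,\dots,z_m,\hat s)$, $Y=(Bz_1,\dots,Bz_m,\hat y)$, where the $z_i$ are a basis of $Z$.

For a positive definite update $\hat B\in\mathcal F$ and a positive definite weight $W\in\mathcal F$, set

$$\alpha(\hat B,W)=\frac{N\big(W^{-1/2}(\hat B-B)W^{-1/2}\big)}{\min_{\bar B\in\mathcal F}N\big(W^{-1/2}(\bar B-B)W^{-1/2}\big)},$$

$$\beta(\hat B,W)=\frac{N\big(W^{1/2}(\hat B^{-1}-B^{-1})W^{1/2}\big)}{\min_{\bar H\in\mathcal F^*}N\big(W^{1/2}(\bar H-B^{-1})W^{1/2}\big)}.$$

For $\kappa\ge1$, the *two-sided factor* of $\hat B$ is

$$\Gamma_{N,\kappa}(\hat B)=\sup\big\{\max(\alpha(\hat B,W),\beta(\hat B,W))\ \big|\ W\in\mathcal F,\ \kappa^{-1}\hat B\le W\le\kappa\hat B\big\}.$$

The case $\kappa=1$ is the weighting by the chosen update which Schnabel emphasizes. Larger $\kappa$ allows for uncertainty in the metric. For instance, it covers weighting by the true Hessian whenever that matrix lies in $\mathcal F$ and within a factor $\kappa$ of $\hat B$.

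The norms defining $\alpha$ and $\beta$ depend only on the eigenvalues of $W^{-1}(\bar B-B)$ and $W(\bar H-B^{-1})$. Both factors are therefore unchanged by a change of variables $B\to V^TBV$, $S\to V^{-1}S$, $Y\to V^TY$, with $\hat B$ and $W$ transformed like $B$.

**LEMMA 2.4.** (a) *Every problem has coordinates, called standard, in which $\mathcal F$ and $\mathcal F^*$ both consist of all symmetric matrices $I_k\oplus T$.*

(b) *A restricted problem has standard coordinates in which*

$$B=I_m\oplus[c/b,\gamma,1]\oplus I,\qquad B(\phi)=I_m\oplus[1,0,t]\oplus I,$$

*where $\gamma^2=c/b-b/a$ and $t=1-\phi\gamma^2b/c$.*

*Proof.* (a) Take $V=(SG,U)$, where $G^TS^TYG=I_k$ and the columns of $U$ are a basis of the null space of $Y^T$. Then $V^{-1}SG$ and $V^TYG$ both equal the first $k$ columns of $I$.

(b) As columns of $V$ take a $B$-orthonormal basis of $Z$, then $\hat s/\sqrt b$, and then a $B$-orthonormal basis of the null space of $Y^T$. Choose the last basis so that all its members except possibly the first are $B$-orthogonal to $\hat s$. Then $B$ has the stated form, and $\hat s$ and $\hat y$ both become $\sqrt b\,e_{m+1}$. The corresponding diagonal entry of $B^{-1}$ is $a/b=(c/b-\gamma^2)^{-1}$. Substitution in (1.1) gives $B(\phi)$. ∎

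In standard coordinates we partition matrices after row and column $k$. For symmetric $X$ whose first $k$ columns are not all zero, let

$$\rho(X)=N(X)\big/\min\{N(X')\mid X'\text{ symmetric and equal to }X\text{ outside the }(2,2)\text{ block}\}.$$

Since $W$ is block diagonal,

$$\begin{aligned}\alpha(\hat B,W)&=\rho(X),& X&=W^{-1/2}(B-\hat B)W^{-1/2},\\ \beta(\hat B,W)&=\rho(X^*),& X^*&=W^{1/2}(B^{-1}-\hat B^{-1})W^{1/2}.\end{aligned} \tag{2.2}$$

In the Frobenius norm,

$$1-\rho(X)^{-2}=\|X_{22}\|_{Fr}^2\big/\|X\|_{Fr}^2. \tag{2.3}$$

In the coordinates of Lemma 2.4(b), the first $m$ rows and columns of $X$, of $X^*$, and of all their competitors vanish. We delete them and work with $k=1$. Then $\rho[p,q,r]=N[p,q,r]/\nu(p,q)$. This ratio is unchanged by scaling the matrix or reversing the sign of $q$.

## 3. Updates of Nearly Minimum Norm for the Matrix and Its Inverse

We begin with Schnabel's result. Lemma 3.2 then describes the change made by $B_{oc}$, and Lemma 3.3 supplies the examples for all of our lower bounds. Theorem 3.4 and Corollary 3.5 give the best two-sided factors. The remaining results treat unequal factors and several equations.

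**THEOREM 3.1 (SCHNABEL (1978)).** *For a restricted problem, $B(0)$ and $B(1)$ are positive definite. In the Frobenius norm, $\alpha(B(0),W)=\beta(B(1),W)=1$ for every positive definite $W\in\mathcal F$.*

In the notation (2.2), these two updates make $X_{22}=0$ and $X^*_{22}=0$, respectively. Neither condition implies the other. Davidon's update satisfies a condition which does survive inversion.

**LEMMA 3.2.** *For a restricted problem, $B_{oc}$ is positive definite. There are standard coordinates in which $B_{oc}=I$ and each of $B-I$ and $B^{-1}-I$ has the form $[p,q,r]\oplus0$, with*

$$\text{(i)}\ \ r=p,\ |p|\le|q|,\qquad\text{or}\qquad\text{(ii)}\ \ pr=q^2,\ |q|<|p|.$$

*Proof.* Use Lemma 2.4(b). If $t>0$, scaling one coordinate so that $B(\phi)=I$ turns $B-I$ into $[p,q,r]\oplus0$, where

$$p=c/b-1,\qquad q=\gamma/\sqrt t,\qquad r=1/t-1 .$$

Put

$$\delta=\frac cb\gamma^2-p^2=\frac cb\Big(2-\frac ba-\frac bc\Big).$$

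The first case of (1.2) is the case $\delta\ge0$. Direct calculation gives

$$\begin{aligned}r=p&\iff t=b/c,&&\text{and then }\ q^2-p^2=\delta;\\ pr=q^2&\iff t=1-\gamma^2/p\quad(p\ne0),&&\text{and then }\ t(q^2-p^2)=\delta.\end{aligned} \tag{3.1}$$

Suppose $\delta\ge0$. Then $\gamma\neq0$, since otherwise $p=0$ and $B\in\mathcal F$. Thus $ac>b^2$, and (1.2) gives $t=b/c$. So (i) holds.

Suppose $\delta<0$. Then $p\ne0$, and (1.2) gives $t=1-\gamma^2/p$. This is positive if $p<0$. It is also positive if $p>0$, because then $\gamma^2<p^2/(1+p)<p$. So (ii) holds.

Finally, $B^{-1}-I$ has the same eigenvectors as $B-I$, and each eigenvalue $x$ is replaced by $-x/(1+x)$. Condition (i) says that $(1,\pm1)^T$ are eigenvectors and that the product of the two eigenvalues is nonpositive, so it is inherited. In case (ii), $B^{-1}-I$ is a nonzero multiple of $B-I$. ∎

The next lemma applies to every positive definite update, whatever its rank.

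**LEMMA 3.3.** *Let $P,R>1$, $Q=(PR-1)^{1/2}$, and $\kappa\ge1$. Consider the restricted problem*

$$B=I_m\oplus[P,Q,R]\oplus I,\qquad s=y=e_{m+1},\qquad Z=\operatorname{span}(e_1,\dots,e_m). \tag{3.2}$$

*For every positive definite $\hat B\in\mathcal F$ there are a weight $W\in\mathcal F$ with $\kappa^{-1}\hat B\le W\le\kappa\hat B$, and numbers $\omega\ge\sqrt\kappa$ and $r$, such that*

$$\alpha(\hat B,W)\ge\rho[P-1,\omega Q,r]\quad\text{and}\quad r\ge(R-1)\omega^2,$$

*or*

$$\beta(\hat B,W)\ge\rho[R-1,\omega Q,r]\quad\text{and}\quad r\ge(P-1)\omega^2 .$$

*Proof.* Delete the first $m$ coordinates and write $\hat B=1\oplus T$. Let $e$ be the first coordinate vector of the block $T$, and put $\tau=\|T^{-1/2}e\|_2$ and $\tau^*=\|T^{1/2}e\|_2$. By the Cauchy-Schwarz inequality, $\tau\tau^*\ge1$.

Suppose $\tau\ge1$. Take $W=1\oplus\kappa^{-1}T$, $\omega=\sqrt\kappa\,\tau$, and $v=T^{-1/2}e/\tau$. The matrix $X$ of (2.2) has first column $(P-1,\omega Qv^T)^T$. Since $B_{22}\ge Ree^T$,

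$$r:=\langle v,X_{22}v\rangle=\kappa\Big(\frac{\langle T^{-1}e,B_{22}T^{-1}e\rangle}{\tau^2}-1\Big)\ge\kappa(R\tau^2-1)\ge(R-1)\omega^2 .$$

The matrix $[P-1,\omega Q,r]$ is a compression of $X$, so Lemma 2.2(a) gives the first alternative.

Otherwise $\tau^*\ge1$. Take $W=1\oplus\kappa T$ and $\omega=\sqrt\kappa\,\tau^*$. Since $B^{-1}=[R,-Q,P]\oplus I$, the same argument applied to $X^*$ gives the second alternative. ∎

**THEOREM 3.4.** *Let $N$ be a unitarily invariant norm, $\kappa\ge1$, and $0\le m\le n-2$. Define*

$$K(N,\kappa)=\max_{0\le p\le1}h(p,\sqrt\kappa).$$

(a) *For every restricted problem, $\Gamma_{N,\kappa}(B_{oc})\le K(N,\kappa)$.*

(b) *For every $K'<K(N,\kappa)$ there is a restricted problem with $\dim Z=m$ in which every positive definite $\hat B\in\mathcal F$ has $\Gamma_{N,\kappa}(\hat B)>K'$.*

*Proof.* Put $\sigma=\sqrt\kappa$.

(a) In the coordinates of Lemma 3.2, $W=1\oplus W_2$ with $\kappa^{-1}I\le W_2\le\kappa I$. An orthogonal transformation fixing the first coordinate brings $X$ to the form $[p,\omega q,\omega^2r]\oplus0$, where $\omega=\|W_2^{-1/2}e\|_2\in[1/\sigma,\sigma]$.

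In case (i) we have $q\ne0$, and Lemma 2.2(b) gives

$$\rho(X)=h(|p/q|,\omega)\le h(|p/q|,\sigma)\le K(N,\kappa).$$

In case (ii), $\rho(X)=1$ if $q=0$. Otherwise $\rho(X)=h(1,\omega|q/p|)$ with $\omega|q/p|\le\sigma$, and this is at most $h(1,\sigma)$ by Lemma 2.2(b) and (c). The same argument applies to $X^*$, with $W_2^{1/2}$ in place of $W_2^{-1/2}$.

(b) By continuity, there is $p\in(0,1)$ with $h(p,\sigma)>K'$. In (3.2) take $P=R=(1+p^2)/(1-p^2)$, so that $(P-1)/Q=p$. After division by $\omega Q$, either alternative of Lemma 3.3 gives

$$\Gamma_{N,\kappa}(\hat B)\ge\rho[p/\omega,1,r']\qquad\text{for some }\omega\ge\sigma,\ r'\ge p\omega .$$

By Lemma 2.2(b), this is at least $h(p,\sigma)$. ∎

The lower bound does not depend on allowing indefinite competitors in Definition 2.3. Consider the first alternative with $P=R$; the second is the same. By (2.1), the minimum $\nu(P-1,\omega Q)$ is attained at some $r_0\le P-1$. The $(2,2)$ block of the positive definite matrix $W^{-1/2}BW^{-1/2}$ exceeds $(\omega^2Q^2/P)vv^T$, and $\omega^2Q^2/P>P-1$. Subtracting $r_0vv^T$ from this block therefore gives a minimizing competitor which is positive definite.

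The same examples rule out every fixed $\phi\in[0,1]$. For $\hat B=B(\phi)$ and $P=R$ we have $(\tau^*)^2=\tau^{-2}=(1-\phi)P+\phi/P$. As $P\to\infty$, we get $p\to1$ and $\omega\to\infty$, and hence $\Gamma_{N,\kappa}(B(\phi))\ge h(p,\omega)\to\infty$.

**COROLLARY 3.5.** (a) *The best two-sided factors in the three classical norms are as follows.*

| norm | $K(N,\kappa)$ | $K(N,1)$ |
|---|---|---|
| trace | $(1+\kappa)/(2\sqrt\kappa)$ | $1$ |
| Frobenius | $(1+\kappa)/\sqrt{1+2\kappa}$ | $2/\sqrt3$ |
| spectral | $\sqrt{1+\kappa}$ | $\sqrt2$ |

*For every unitarily invariant norm, $K(N,\kappa)\le\sqrt{1+\kappa}$.*

(b) *$K(N,1)=1$ if and only if $N$ is a multiple of the trace norm on matrices of rank at most two.*

(c) *For a restricted problem and the trace norm, $B_{oc}$ is the only positive definite $\hat B\in\mathcal F$ with $\alpha(\hat B,\hat B)=1$. It also has $\beta(B_{oc},B_{oc})=1$.*

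*Proof.* (a) Let $\sigma=\sqrt\kappa$ and $X=[p/\sigma,1,p\sigma]$, with $0\le p\le1$. In the trace norm, (2.1) gives $\nu(p/\sigma,1)=2$ and $\|X\|_{tr}\le\sigma+1/\sigma$. In the Frobenius norm,

$$h(p,\sigma)^2=1+\frac{p^2\kappa}{2+p^2/\kappa}\le\frac{(1+\kappa)^2}{1+2\kappa}.$$

In the spectral norm, $\nu(p/\sigma,1)^2=1+p^2/\kappa$, the minimum being attained at trace zero. Since $(\kappa-1)(1-p^2)\ge0$,

$$\|X\|_2^2\le\|X\|_{Fr}^2\le(1+\kappa)(1+p^2/\kappa).$$

All three bounds are equalities at $p=1$. The trace and spectral factors are both at most $\sqrt{1+\kappa}$, so the general bound follows from Ky Fan's theorem.

(b) Sufficiency follows from (a). Conversely, let $K(N,1)=1$ and put $g(p)=N[p,1,p]$. The eigenvalues of $[p,1,p-2\epsilon]$ are $p-\epsilon\pm(1+\epsilon^2)^{1/2}$. For $0<p<1$ it follows that

$$g(p)=\nu(p,1)\le N[p,1,p-2\epsilon]=g(p-\epsilon)+O(\epsilon^2).$$

So the left derivative of $g$ is nonpositive on $(0,1)$. As $g$ is convex and even, it is constant on $[0,1]$. The singular values of $[p,1,p]$ are $1\pm p$, which proves the claim.

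(c) That $B_{oc}$ has both properties follows from (a). Now let $\hat B=1\oplus T$ have $\alpha(\hat B,\hat B)=1$, in the coordinates of Lemma 2.4(b). Then $X$ has first column $(p,\gamma(T^{-1/2}e)^T)^T$, and $X_{22}=T^{-1}-I$.

Compress $X$ to the plane spanned by the first coordinate vector and $(0,(T^{-1/2}e)^T)^T$. By minimality, this does not reduce the trace norm. It therefore preserves every singular value, and hence the Frobenius norm. So $X$ equals its compression. Consequently $I-T=T^{1/2}X_{22}T^{1/2}$ is a multiple of $ee^T$. Thus $T=t\oplus I$, and $X=[p,q,r]\oplus0$ with $p,q,r$ as in the proof of Lemma 3.2.

By (2.1), the unique $r$ minimizing the trace norm is $p$ if $|q|\ge|p|$, and is $q^2/p$ if $|q|<|p|$. By (3.1), the first case forces $\delta\ge0$ and $t=b/c$, and the second forces $\delta<0$ and $t=1-\gamma^2/p$. In both cases $\hat B=B_{oc}$. ∎

One may care more about one change than about the other. We next find every pair of factors that can be guaranteed in Schnabel's norms. For $0<\theta<1$ define, in standard coordinates,

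$$B^\theta=I_k\oplus T_\theta,\qquad T_\theta=B_{22}-\theta B_{21}\big((1-\theta)I+\theta B_{11}\big)^{-1}B_{12}. \tag{3.3}$$

This matrix is positive definite, because $T_\theta\ge B_{22}-B_{21}B_{11}^{-1}B_{12}$. Standard coordinate systems differ by a block diagonal transformation whose first block is orthogonal, so $B^\theta$ does not depend on the system chosen. For a restricted problem, Lemma 2.4(b) shows that

$$B^\theta=B(\phi),\qquad \phi=\frac{\theta c}{(1-\theta)b+\theta c}. \tag{3.4}$$

The choice $\theta=\frac12$ is the restricted form of the update of Hoshino (1972).

**THEOREM 3.6.** *Let $N$ be the Frobenius norm, $1\le k<n$, and $1\le\alpha_0,\beta_0<\infty$. Every problem with $k$ equations has a positive definite $\hat B\in\mathcal F$ with $\alpha(\hat B,\hat B)\le\alpha_0$ and $\beta(\hat B,\hat B)\le\beta_0$ if and only if*

$$\sqrt{1-\alpha_0^{-2}}+\sqrt{1-\beta_0^{-2}}\ \ge\ 1. \tag{3.5}$$

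*If (3.5) holds, one may take $\hat B=B^\theta$ with $\theta=(1-\alpha_0^{-2})^{1/2}$. If it fails, some restricted problem with $m=k-1$ has no such update.*

*Proof.* Assume (3.5). Both square roots are less than one, so $0<\theta<1$. Choose standard coordinates in which $B^\theta=I$, and put

$$X=B-I,\qquad E=(1-\theta)I+\theta B=I+\theta X.$$

The Schur complement of $E_{11}$ in $E$ is $(1-\theta)I+\theta T_\theta=I$. Thus $(E^{-1})_{22}=I$, and the matrix $D=XE^{-1}=(I-E^{-1})/\theta$ has $D_{22}=0$. Since $X-D=\theta X^2E^{-1}\ge0$, it follows that $X_{22}\ge0$.

To bound $X_{22}$ from above, we use a factorization like the one in the usual proof of the Kantorovich inequality. For every real $L$,

$$X-\theta LI-(1-\theta)(1+\theta L)D=\theta(X+I)(X-LI)E^{-1},$$

as one checks by multiplying by $E$. Let $L=\lambda_j(X)$, the $j$th largest eigenvalue, where $j\le n-k$. The factors on the right commute, and $X+I$ and $E^{-1}$ are positive definite. So the right side has at most $j-1$ positive eigenvalues. The same is then true of its $(2,2)$ block, which is $X_{22}-\theta LI$. Hence

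$$0\le\lambda_j(X_{22})\le\theta\lambda_j(X),\qquad 1\le j\le n-k .$$

Therefore $\|X_{22}\|_{Fr}\le\theta\|X\|_{Fr}$, and (2.3) gives $\alpha\le\alpha_0$.

For the inverse, put $E^*=\theta I+(1-\theta)B^{-1}$. Then $(E^*)^{-1}=E^{-1}B=(I-(1-\theta)E^{-1})/\theta$, whose $(2,2)$ block is also $I$. The argument just given applies to $B^{-1}$ and $1-\theta$, and yields $(1-\beta^{-2})^{1/2}\le1-\theta$. By (3.5), $\beta\le\beta_0$.

Now suppose that (3.5) fails. Choose $\theta$ with $(1-\alpha_0^{-2})^{1/2}<\theta$ and $(1-\beta_0^{-2})^{1/2}<1-\theta$. Apply Lemma 3.3 with $\kappa=1$, $P=(1-\theta)L$ and $R=\theta L$, where $L$ is large. Since $\omega\ge1$, every positive definite $\hat B\in\mathcal F$ satisfies

$$\alpha^2\ge1+\frac{(R-1)^2}{(P-1)^2+2Q^2}\qquad\text{or}\qquad\beta^2\ge1+\frac{(P-1)^2}{(R-1)^2+2Q^2}.$$

As $L\to\infty$, the right sides tend to $(1-\theta^2)^{-1}>\alpha_0^2$ and $(1-(1-\theta)^2)^{-1}>\beta_0^2$, respectively. ∎

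On a quadratic function these factors do not accumulate when the update is repeated.

**COROLLARY 3.7.** *Let $A$ and $B_0$ be symmetric positive definite, let $s_1,\dots,s_k$ be linearly independent with $k<n$, and let $y_j=As_j$. Fix $0<\theta<1$. Obtain $B_j$ from $B_{j-1}$ by the restricted update (3.4), with $s=s_j$, $y=y_j$ and $Z=\operatorname{span}(s_1,\dots,s_{j-1})$, making no change if $B_{j-1}s_j=y_j$.*

*Then, in the Frobenius norms weighted by $B_k$, the total changes $B_k-B_0$ and $B_k^{-1}-B_0^{-1}$ are within the factors $(1-\theta^2)^{-1/2}$ and $(1-(1-\theta)^2)^{-1/2}$, respectively, of the least changes satisfying all $k$ equations.*

*Proof.* Orthonormalize the steps in order in the metric $A$, and complete them to an $A$-orthonormal basis. These coordinates are standard for the first $j$ equations, for every $j$. Thus $B_j=I_j\oplus T_j$, with $T_0=B_0$.

By (3.3), the matrix $(1-\theta)I+\theta T_j$ is the Schur complement of the first diagonal entry in $(1-\theta)I+\theta T_{j-1}$. Successive Schur complements compose, as in Gaussian elimination. So $B_k$ is the matrix (3.3) for $B_0$ and all $k$ equations, and Theorem 3.6 applies. If $B_0$ already satisfies these equations, both changes are zero. ∎

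Finally, with several equations it is still possible to attain the three constants $1$, $2/\sqrt3$ and $\sqrt2$ by a single matrix.

**THEOREM 3.8.** *Every problem with $k$ equations has a positive definite $\hat B\in\mathcal F$ for which $\Gamma_{N,1}(\hat B)$ equals $1$ in the trace norm, is at most $2/\sqrt3$ in the Frobenius norm, and is at most $\sqrt2$ in the spectral norm. For each $1\le k<n$, none of these constants can be reduced.*

*Proof.* Sharpness follows from Theorem 3.4(b) with $m=k-1$.

For existence, use standard coordinates. For $0<\epsilon\le1$, minimize

$$F_\epsilon(\hat B)=\operatorname{trace}\,(\epsilon^2I+\log^2C)^{1/2},\qquad C=\hat B^{-1/2}B\hat B^{-1/2},$$

over positive definite $\hat B\in\mathcal F$. We have $\|\log C\|_{tr}\le F_\epsilon(\hat B)$ and $F_\epsilon(I)\le F_1(I)$. So minimizers exist, and they lie in a compact set of positive definite matrices that is independent of $\epsilon$.

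At a minimizer, consider the curve $\hat B^{1/2}\exp(-2\eta G)\hat B^{1/2}$ in $\mathcal F$, where $G=0\oplus G_2$ is symmetric. Along this curve $C$ is replaced by a matrix similar to $\exp(\eta G)\,C\exp(\eta G)$. The derivative of $F_\epsilon$ at $\eta=0$ is therefore $2\operatorname{trace}(J_\epsilon G)$, where

$$J_\epsilon=(\log C)(\epsilon^2I+\log^2C)^{-1/2}.$$

Hence $(J_\epsilon)_{22}=0$. Also $\|J_\epsilon\|_2\le1$, and $J_\epsilon\log C$ differs from $|\log C|$ by at most $\epsilon$ in the spectral norm.

Passing to a subsequence as $\epsilon\to0$, we obtain a positive definite $\hat B\in\mathcal F$ and a symmetric $J$ with

$$\|J\|_2\le1,\qquad J_{22}=0,\qquad J\log C=|\log C|.$$

Let $X=C-I$, and let $\Pi_+$ and $\Pi_-$ be the orthogonal projections onto its positive and negative spectral subspaces. Then $J\Pi_\pm=\pm\Pi_\pm$. The matrix $X^*=C^{-1}-I$ stands in the same relation to $-J$, so it suffices to bound $\rho(X)$. Let $X'$ be symmetric and agree with $X$ outside the $(2,2)$ block.

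In the trace norm, $\|X'\|_{tr}\ge\operatorname{trace}(JX')=\operatorname{trace}(JX)=\|X\|_{tr}$.

For the other two norms, let $E_1$ and $E_2$ be the first $k$ and the last $n-k$ columns of $I$. Since $\Pi_\pm\le\frac12(I\pm J)$ and $J_{22}=0$,

$$\|\Pi_\pm E_2\|_2^2\le\tfrac12. \tag{3.6}$$

Write $X=X_+-X_-$ for the decomposition into positive and negative parts. By (3.6), $\|(X_\pm)_{22}\|_{Fr}\le\frac12\|X_\pm\|_{Fr}$. Two positive semidefinite matrices have a nonnegative inner product, so

$$\|X_{22}\|_{Fr}^2\le\|(X_+)_{22}\|_{Fr}^2+\|(X_-)_{22}\|_{Fr}^2\le\tfrac14\|X\|_{Fr}^2.$$

By (2.3), $\rho(X)\le2/\sqrt3$ in the Frobenius norm.

Lastly, let $u$ be a unit eigenvector of $X$ for an eigenvalue of largest modulus. By (3.6), $\|E_1^Tu\|_2^2\ge\frac12$. Therefore

$$\|X'\|_2\ge\|E_1^TX'u\|_2=\|E_1^TXu\|_2\ge\|X\|_2/\sqrt2 .\qquad∎$$

## 4. Summary and Conclusions

We have determined how far Schnabel's two minimum norm properties can be combined in one positive definite update, when $\dim Z\le n-2$. In the Frobenius norm weighted by the update, both changes can be kept within the factor $2/\sqrt3$ of their minima, and no smaller factor can be guaranteed. Condition (3.5) gives all the attainable pairs of factors. The restricted DFP and BFGS updates lie at its two limiting ends, where one factor is $1$ and the other is unbounded. Schnabel's results hold for every positive definite weight in $\mathcal F$. That feature has no two-sided counterpart, since the best factor grows without bound with $\kappa$.

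These results also change what minimum norm arguments say about optimal conditioning. If only the Frobenius norm weighted by the update matters, the convex class which Schnabel recommended is sufficient, provided $\phi$ depends on the data as in (3.4). If the best two-sided factor is wanted in every unitarily invariant norm, then Theorem 3.4 and Corollary 3.5(c) leave exactly one choice. It is Davidon's update (1.2), including its symmetric rank-one branch outside the convex class.

Our bounds concern the size of the change, and do not compare the convergence of the resulting algorithms. For several equations we have treated only the weight $W=\hat B$ and three norms, and the matrix of Theorem 3.8 is not given in closed form. The best factors for other norms in that setting remain open.
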